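\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{One-run privacy auditing in logarithmic dimension\\
via the Gaussian width of the canaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-run privacy audit plants many canary records in a dataset, runs an
algorithm once, and certifies a lower bound on its privacy parameter. Standard
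audits guess which canaries were present. They lose power when the canaries
interfere, as they must when they outnumber the dimensions of the output. We
determine what one run can certify about the Gaussian mechanism, for every set of
canaries and over all valid audits, when the noise is calibrated to
$(\eps_0,\delta)$ and $\delta\to0$. The answer is the largest Gaussian width of a
set of $1/\delta$ canaries. An explicit audit refutes every smaller $\eps$, and
for every larger $\eps$ there is an $(\eps,\delta)$-private mechanism at
vanishing total variation distance. It follows that in dimension
$d=c\ln(1/\delta)$ the best certifiable fraction of $\eps_0$ is
$\sqrt{(c/2)(1-e^{-2/c})}$, so tight auditing is possible exactly when
$d\gg\ln(1/\delta)$. This is an exponential improvement over guessing, which we
show certifies nothing in dimension $\delta^{-o(1)}$, even when it is adaptive.
Our audit also applies to full-batch noisy gradient descent with any loss, where
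it certifies the largest privacy loss realized during the run.
\end{abstract}

\section{Introduction}

You are told that a training algorithm is private, and you can afford to run it
once. How much of the claim can you check? Differential privacy \cite{DMNS} comes
with proofs of upper bounds on $\eps$. A \emph{privacy audit} supplies
statistical lower bounds, which expose implementation errors and show whether a
proof is tight (see e.g.~\cite{JUO,Nasr}). Classical audits retrain the model
hundreds or thousands of times. Steinke, Nasr and Jagielski \cite{SNJ} showed how
to use a single run: include each of $n$ \emph{canary} records according to an
independent random sign $S_i$, train once, and count how many signs can be
guessed from the output.

The basic test case is the Gaussian mechanism, from which private gradient
descent \cite{Abadi} is built. After rescaling the noise and subtracting known
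terms, its output is
\begin{equation}\label{eq:model}
O=\frac12\sum_{i=1}^n S_iv_i+Z,\qquad Z\sim N(0,I_d),\qquad
\|v_i\|\le\mu:=\frac{\eps_0}{\sqrt{2\ln(1/\delta)}},
\end{equation}
where $v_i\in\R^d$ is the contribution of canary $i$. As $\delta\to0$, the true
privacy parameter at sensitivity $\mu$ tends to $\eps_0$. A given canary suffers
a privacy loss near $\eps_0$ with probability only about $\delta$, so a tight
audit needs about $1/\delta$ canaries.

This causes no difficulty if every canary has its own coordinate. Otherwise the
unknown signs of the other canaries act as extra noise. Keinan, Shenfeld and
Ligett \cite{KSL} characterize optimal guessing for pure privacy, identify this
\emph{interference} as its key barrier, and propose adaptive guessing to reduce
it. For the Gaussian mechanism, Xiang, Wang and Wang \cite{XWW} argue that more
than $d$ canaries give suboptimal results, and that multiple runs are needed when
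$d$ is small. These analyses concern guessing. They leave open whether
interference limits \emph{every} one-run audit, and what the limit is. We answer
both questions for \eqref{eq:model}. Define
\begin{equation}\label{eq:width}
\omega(T)=\E\max_{i\in T}|\ip{v_i}{Z}|,\qquad
\omega_\delta=\max_{T\subseteq[n],\ |T|\le1/\delta}\omega(T).
\end{equation}

\begin{theorem}[Informal]
Fix $\eps_0$ and let $\delta\to0$. For any canaries, the largest $\eps$ that a
valid one-run audit can certify for \eqref{eq:model} is $\omega_\delta+o(1)$.
With the best canaries in dimension $d=c\ln(1/\delta)$, this tends to
$\eps_0\sqrt{(c/2)(1-e^{-2/c})}$. In contrast, if $d=\delta^{-o(1)}$, then for any
$\mathrm{poly}(1/\delta)$ canaries every guesser, adaptive or not, has vanishing
advantage over a coin flip.
\end{theorem}

\paragraph{Discussion of Main Result.}
Interference matters only through its effect on the width. In particular,
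$1/\delta$ random canaries in dimension $10\ln(1/\delta)$ certify $95\%$ of
$\eps_0$ in the limit, although no canary can be guessed. With one coordinate per
canary, a tight audit needs $d\ge\delta^{-1+o(1)}$.

Our audit is valid in the same sense as that of \cite{SNJ}: it rarely rejects
\emph{any} $(\eps,\delta)$-private mechanism. The Gaussian model is used only to
prove that it has power. Our impossibility result covers every valid test, with
no restriction on its form or running time.

The audit extends to noisy gradient descent, where the canary gradients depend on
earlier iterates (Theorem~\ref{thm:audit}). We prove the matching impossibility
result only for fixed $v_i$. Our results are asymptotic, and the constants in the
audit's error bounds are too large for direct use at practical values of
$\delta$.

\paragraph{Techniques.}
The auditor knows all the signs, so it can cancel the interference and look at
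the residual $Z$. A statistic computed in this way is no longer a post-processing
of the output, and the binomial bound of \cite{SNJ} does not apply. We bound its
second moment instead, by comparing its values before and after flipping one
sign. This is a one-sided form of the exchangeable-pairs variance bound used for
pseudolikelihood by Chatterjee \cite{Cha} and, for higher-order Ising models, by
Daskalakis, Dikkala and Panageas \cite{DDP}. Those works bound the total strength
of the interactions, which is unbounded here. We make the statistic stable by
perturbing the residual before ranking the canaries, as in
follow-the-perturbed-leader \cite{KV}.

For the impossibility result we give the noise exponential tails outside a
polyhedron, in the manner of Huber's density \cite{Huber}. Vitale's inequality
\cite{Vitale} shows that this adds almost no mass. For the bound on guessing, we
show that as signs are revealed only few canaries ever acquire significant
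leverage, and that the others cannot be guessed.

\subsection{More Related Work}
Sharper tests on the guesses, based on $f$-differential privacy, appear in
\cite{MMC,XWW,Xiang2}. Real-valued canary scores are used in
\cite{Andrew,KM,Agrawal}, and Pillutla et al.~\cite{Pillutla} use random canaries
to reduce the number of runs. Dagr\'eou et al.~\cite{Dagreou} design canaries
that interfere less. Convex geometry is also known to govern the \emph{error} of
private linear queries: Hardt and Talwar \cite{HT} use volume and Kattis and
Nikolov \cite{KN} use Gaussian width. Those bounds lose constant or logarithmic
factors and do not give a threshold for auditing.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\varphi$ for the standard Gaussian
density in any dimension, and $x_+=\max(x,0)$. For $s\in\{\pm1\}^n$, the vector
$s^i$ is $s$ with coordinate $i$ flipped.

We use two standard facts \cite{BLM}. If $f$ is $\mu$-Lipschitz, then for all
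real $\lambda$,
\begin{equation}\label{eq:conc}
\E e^{\lambda(f(Z)-\E f(Z))}\le e^{\lambda^2\mu^2/2}.
\end{equation}
Also $\omega(T)\le\mu\sqrt{2\ln(2|T|)}$, so $\omega_\delta\le\eps_0+o(1)$. We need
the following inequality as well.

\begin{theorem}[Vitale \cite{Vitale}]\label{thm:vitale}
For every nonempty compact $K\subset\R^d$,
\[
\E\exp\max_{u\in K}\Big(\ip uZ-\tfrac12\|u\|^2\Big)\le\exp\E\max_{u\in K}\ip uZ .
\]
\end{theorem}

\subsection{Mechanisms and Audits}
A mechanism $M$ maps $s\in\{\pm1\}^n$ to a random output in $\R^d$. It is
$(\eps,\delta)$-DP if $\E h(M(s))\le e^\eps\E h(M(s^i))+\delta$ for all $s,i$ and
all measurable $h:\R^d\to[0,1]$. As in \cite{SNJ}, the canaries and the remaining
data are hardwired into $M$. We consider two mechanisms.
\begin{enumerate}
\item \textbf{Gaussian mechanism (fixed canaries).} This is \eqref{eq:model}.
\item \textbf{Gaussian mechanism (adaptive).} The output consists of blocks
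\[
O_r=u_r(O_{<r})+\frac12\sum_i s_iv_{i,r}(O_{<r})+Z_r,\qquad r=1,\dots,m,
\]
where the $Z_r$ are independent standard Gaussian vectors and the functions
$u_r,v_{i,r}$ are known to the auditor. Full-batch noisy gradient descent with
released iterates has this form, with $v_{i,r}$ the clipped gradient of canary
$i$. We write $Z,u(o),v_i(o)\in\R^d$ for the concatenations over $r$.
\end{enumerate}
The first is a special case of the second. Define the residual
\[
z(s,o)=o-u(o)-\frac12\sum_is_iv_i(o),\qquad\text{so that}\qquad
z(s^i,o)=z(s,o)+s_iv_i(o).
\]
The output density on input $s$ is $\varphi(z(s,o))$, and $z(S,O)=Z$. The privacy
loss of canary $i$ is therefore $S_i\ip{v_i}Z+\|v_i\|^2/2$.

\paragraph{One-run audits.}
Draw $S$ uniformly and let $O=M(S)$. An \emph{audit} of the claim $(\eps,\delta)$
is a randomized test that sees $(S,O)$. Its \emph{level} is the supremum of its
rejection probability over all $(\eps,\delta)$-DP mechanisms. Its \emph{power} is
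its rejection probability under the Gaussian mechanism.

\paragraph{Guessers.}
An adaptive guesser \cite{KSL} sees $O$. At step $t=1,\dots,n$ it picks a new
index $i_t$, guesses $S_{i_t}$ or abstains, and is then told $S_{i_t}$. The
guessers of \cite{SNJ} are those that ignore what they are told. Let $\cF_t$ be
generated by $O$, the guesser's coins and the first $t$ revealed signs. The
guesser's \emph{advantage} is the random variable
$\max_t|\E[S_{i_t}\mid\cF_{t-1}]|$.

\subsection{Assumptions}
\begin{assumption}[Calibration]\label{ass}
The constant $\eps_0>0$ is fixed, $\delta\to0$ along a sequence, and
$\|v_i(o)\|\le\mu=\eps_0/\sqrt{2\ln(1/\delta)}$ for all $i$ and $o$.
\end{assumption}
This assumption is in force throughout. The dimension, the number of canaries and
the canaries themselves may depend on $\delta$ arbitrarily. All claims are for
sufficiently small $\delta$, and $C$ denotes constants that depend only on
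parameters declared to be fixed.

\subsection{The Audit Statistic}\label{sec:stat}
Fix $\eps\ge0$ and $\tau>0$. Let $k=\lceil1/\mu\rceil$ and let $T\subseteq[n]$
satisfy $k\le|T|\le1/\delta$. Given $o$, write $v_i=v_i(o)$. For $y\in\R^d$,
select the $k$ indices $i\in T$ with the largest $|\ip{v_i}y|$, breaking ties by
index. Let $g_i(y)=\operatorname{sign}\ip{v_i}y$ for these indices, with
$\operatorname{sign}0=1$, and let $g_i(y)=0$ for the others. For a fresh
$G\sim N(0,I_d)$ define
\[
a_i(s,o)=\frac1k\Pr_G\big[g_i(z(s,o)+\tau G)=s_i\big],\qquad
R(s,o)=\sum_{i\in T}a_i(s,o),\qquad W(s,o)=\sum_{i\in T}a_i(s^i,o).
\]
An attacker who knows all signs except the $i$th can bet $a_i(s,o)$ on the value
$s_i$ and $a_i(s^i,o)$ on the value $-s_i$. Then $R$ is the total bet on right
values and $W$ is the total bet on wrong ones. Our statistic is
\[
F=R-e^\eps W.
\]
With $Y=z(s,o)+\tau G$, shifting the Gaussian density gives
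\begin{equation}\label{eq:RW}
R=\E_G\frac1k\sum_{i\in T}\one\{g_i(Y)=s_i\},\qquad
W=\E_G\frac1k\sum_{i\in T}\one\{g_i(Y)=-s_i\}
\exp\Big(\frac{s_i\ip{v_i}G}\tau-\frac{\|v_i\|^2}{2\tau^2}\Big).
\end{equation}
The audit estimates $F$ by averaging \eqref{eq:RW} over $k$ draws of $G$, and
rejects if the estimate $\hat F$ exceeds $\mu^{1/3}$ (Appendix~\ref{app:alg}).

Let $\Gamma=\max_{i\in T}|\ip{v_i}G|$. Since $\E_G\Gamma\le\eps_0+o(1)$,
inequality \eqref{eq:conc} gives, for each fixed $\lambda\ge0$ and uniformly in
$o$,
\begin{equation}\label{eq:Gamma}
\E_Ge^{\lambda\Gamma}\le C,\qquad
\E_G\big[e^{\lambda\Gamma}\one\{\Gamma>2\eps_0\}\big]=o(1).
\end{equation}
The next lemma is deterministic, so it holds whichever mechanism produced $o$.
Its proof, like the others that we defer, is in Appendix~\ref{app:proofs}.

\begin{lemma}[Stability]\label{lem:stable}
For all $s,o,j$ we have $0\le R\le1$, $\ 0\le W\le C$, $\ R+W\ge1/C$, and
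\[
|R(s^j,o)-R(s,o)|+|W(s^j,o)-W(s,o)|\le C\mu .
\]
Moreover, $\E(\hat F-F)^2\le C\mu$ over the draws of $G$.
\end{lemma}

The rest of the paper shows three things: the audit succeeds below the width (I),
no audit succeeds above the width (II), and guessing fails in subpolynomial
dimension (III).

\section{The Width Threshold: Audit, Impossibility and Guessing}

\begin{theorem}[Main (Formal)]\label{thm:main}
Consider \eqref{eq:model} under Assumption~\ref{ass}. Suppose that
$\omega_\delta\to\omega$, and fix $\eps\ge0$.
\begin{enumerate}
\item[(I)] If $\eps<\omega$, there is an audit of $(\eps,\delta)$ with level
$o(1)$ and power $1-o(1)$.
\item[(II)] If $\eps>\omega$, there is an $(\eps,\delta)$-DP mechanism within
total variation distance $o(1)$ of \eqref{eq:model}, uniformly over inputs. Hence
the power of every audit is at most its level plus $o(1)$.
\item[(III)] If $d\ln(1+n)\le\delta^{-o(1)}$, the advantage of every adaptive
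guesser tends to $0$ in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}[Dimension]\label{cor:dim}
If $d/\ln(1/\delta)\to c\in[0,\infty]$, the supremum of $\omega_\delta$ over all
canary sets in $\R^d$ tends to
\[
\eps_0\sqrt{\frac c2\big(1-e^{-2/c}\big)},
\]
read as $0$ for $c=0$ and as $\eps_0$ for $c=\infty$. For $0<c<\infty$, the limit
is attained in probability by $\lfloor1/\delta\rfloor$ independent uniform points
on the sphere of radius $\mu$.
\end{corollary}

The tests of \cite{SNJ,KSL} compare the guesses with independent trials of
success probability $e^\eps/(1+e^\eps)$. Under (III), for any fixed $\eps>0$, the
guesses can be coupled to do no better than such trials, except with probability
$o(1)$. So these tests certify no positive $\eps$.

\subsection{The Audit Succeeds Below the Width (I)}
We work with the adaptive Gaussian mechanism. For $T\subseteq[n]$, let $L$ be the
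largest and $L_k$ the $k$th largest of the numbers $|\ip{v_i(o)}{z(s,o)}|$,
$i\in T$. Up to $\mu^2/2$, the variable $L(S,O)$ is the largest absolute privacy
loss realized in $T$.

\begin{theorem}[Certifying the realized loss]\label{thm:audit}
Fix $0\le\eps<\omega$ and let $|T|\le1/\delta$. There is an audit of
$(\eps,\delta)$ with level $O(\mu^{1/3})$ whose power against the adaptive
Gaussian mechanism is at least $\Pr[L\ge\omega]-o(1)$.
\end{theorem}

If $|T|<k$, then $\Pr[L\ge\omega]\le2ke^{-\omega^2/(2\mu^2)}\to0$ by the Gaussian
martingale tail bound, and the audit may always accept. Otherwise we use the
audit of Section~\ref{sec:stat} with
\[
\gamma=(\omega-\eps)/4,\qquad\tau=\gamma/(4\eps_0).
\]
We first bound the level. The argument follows the variance bounds of
\cite{Cha,DDP}, with the privacy inequality in place of conditional centering.

\begin{lemma}[Second moment under the null]\label{lem:null}
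For every $(\eps,\delta)$-DP mechanism, $\E F_+(S,O)^2\le C\mu$.
\end{lemma}
\begin{proof}
For each $s$ and $i$, the function $o\mapsto ka_i(s,o)F_+(s,o)$ takes values in
$[0,1]$. Apply the privacy inequality to it, average over $s$, and exchange $s$
with $s^i$ on the right:
\[
\E[a_i(S,O)F_+(S,O)]\le e^\eps\,\E[a_i(S^i,O)F_+(S^i,O)]+\delta/k .
\]
By Lemma~\ref{lem:stable}, $F_+(S^i,O)\le F_+(S,O)+C\mu$. Summing over $i\in T$,
\[
\E[RF_+]\le e^\eps\E[WF_+]+C\mu\,\E W+|T|\delta/k .
\]
Since $(R-e^\eps W)F_+=F_+^2$, $W\le C$ and $|T|\delta/k\le\mu$, the claim
follows.
\end{proof}

For the power we need two lemmas about the Gaussian mechanism.

\begin{lemma}[Many near-maxima]\label{lem:many}
$\Pr[L\ge\omega,\ L_k<\omega-\gamma]\le2ke^{-\gamma^2/(8\mu^2)}$.
\end{lemma}

\begin{lemma}[Right bets outweigh wrong bets]\label{lem:alt}
$\E\big[\one\{L_k\ge\omega-\gamma\}\,(e^{\eps+\gamma}W-R)_+^2\big]=o(1)$.
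\end{lemma}
\begin{proof}
Let $\chi=\min\{1,(L_k-\eps-2\gamma)_+/\gamma\}$, which equals $1$ when
$L_k\ge\omega-\gamma$. Let $\Phi=\chi\cdot(e^{\eps+\gamma}W-R)_+$. Flipping a sign
changes $L_k$ by at most $\mu^2$. By Lemma~\ref{lem:stable}, $\Phi$ is therefore
bounded and changes by at most $C\mu$ under a flip. Exchanging $s$ with $s^i$ and
using the exact likelihood ratio,
\[
\E[a_i(S^i,O)\Phi(S,O)]
=\E\big[a_i(S,O)\,e^{-S_i\ip{v_i}Z-\|v_i\|^2/2}\,\Phi(S^i,O)\big].
\]
Summing over $i\in T$ gives
\begin{equation}\label{eq:swap}
\E[W\Phi]\le\E[\Xi\cdot(\Phi+C\mu)],\qquad
\Xi:=\sum_{i\in T}a_i(S,O)e^{-S_i\ip{v_i}Z}.
\end{equation}
Let $Y=Z+\tau G$. If $g_i(Y)=S_i$, then $S_i\ip{v_i}Y\ge L_k-\tau\Gamma$, and so
$S_i\ip{v_i}Z\ge L_k-2\tau\Gamma$. Splitting according to whether
$\Gamma\le2\eps_0$ and using \eqref{eq:Gamma}, we get
\[
\Xi\le e^{-L_k}\big(e^\gamma R+o(1)\big)
\]
uniformly. Thus $\Xi\le C$ everywhere, and $e^{\eps+\gamma}\Xi\le R+o(1)$ wherever
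$\chi>0$. By \eqref{eq:swap},
\[
\E\big[\chi\cdot(e^{\eps+\gamma}W-R)_+^2\big]
=\E[(e^{\eps+\gamma}W-R)\Phi]
\le\E[(e^{\eps+\gamma}\Xi-R)\Phi]+C\mu\le o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:audit}]
Under the null, Lemmas~\ref{lem:stable} and~\ref{lem:null} give
$\E\hat F_+^2\le C\mu$. Markov's inequality bounds the level by $C\mu^{1/3}$.

Under the Gaussian mechanism, Lemmas~\ref{lem:many} and~\ref{lem:alt} show that
$e^\eps W\le e^{-\gamma}R+o(1)$ on $\{L\ge\omega\}$, outside an event of
probability $o(1)$. Since $R+W\ge1/C$, this forces $R$ to be bounded below by a
positive constant. The same then holds for $F\ge(1-e^{-\gamma})R-o(1)$. As
$\hat F-F\to0$ in probability, the claim follows.
\end{proof}

\subsection{No Audit Succeeds Above the Width (II)}\label{sec:converse}
From now on the canaries are fixed. Let $\eps>\omega=\lim\omega_\delta$ and
$b=(\eps+\omega)/2$. For $T\subseteq[n]$ define
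\[
P_T=\{y\in\R^d:\ |\ip{v_i}y|\le b\text{ for all }i\in T\},\qquad
N_T=\E\exp\big(\tfrac12\dist(Z,P_T)^2\big).
\]
Let $\Pi_T$ be the Euclidean projection onto $P_T$. We will replace the Gaussian
noise by noise with density
\[
\nu_T(z)=\varphi(z)\exp\big(\tfrac12\dist(z,P_T)^2\big)/N_T .
\]

\begin{lemma}[The added mass is small]\label{lem:mass}
$\sup_{|T|\le1/\delta}N_T\to1$.
\end{lemma}
\begin{proof}
Clearly $N_T\ge1=N_\emptyset$. For $T\ne\emptyset$ and $c\in\R^T$, put
$u_c=\sum_ic_iv_i$ and
\[
X_\rho=\max_{\|c\|_1\le\rho}\Big(\ip{u_c}Z-\tfrac12\|u_c\|^2\Big).
\]
The optimality conditions for the projection give a $c$ with $Z-\Pi_TZ=u_c$ and
$c_i\ip{v_i}{\Pi_TZ}=b|c_i|$ for all $i$. Then
$\ip{u_c}Z=\|u_c\|^2+b\|c\|_1$, so
$\frac12\dist(Z,P_T)^2\le X_{\|c\|_1}-b\|c\|_1$. Since $X_\rho$ is nondecreasing
in $\rho$,
\[
\exp\big(\tfrac12\dist(Z,P_T)^2\big)\le\int_0^\infty be^{-b\rho}e^{X_\rho}\,d\rho .
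\]
Let $L=\max_{i\in T}|\ip{v_i}Z|$. The distance is zero when $L\le b$, so
\begin{equation}\label{eq:mass}
N_T-1\le\int_0^\infty be^{-b\rho}\,\E\big[e^{X_\rho}\one\{L>b\}\big]\,d\rho .
\end{equation}
By Theorem~\ref{thm:vitale}, the expectation is at most $e^{\rho\omega_\delta}$.
The integrand is thus dominated by $be^{-\rho(b-\omega)/2}$. Also
$X_\rho\le\rho L$, so Cauchy--Schwarz and \eqref{eq:conc} bound the same
expectation by
\[
\exp\Big(\rho\omega_\delta+\rho^2\mu^2-\frac{(b-\omega_\delta)^2}{4\mu^2}\Big),
\]
which tends to $0$ for each $\rho$. Neither bound depends on $T$, so dominated
convergence in \eqref{eq:mass} finishes the proof.
\end{proof}

When $n\le1/\delta$ we can take $T=[n]$. For larger $n$, a small set of
constraints still protects every canary.

\begin{lemma}[Choosing the constraints]\label{lem:greedy}
There is a $T$ with $|T|\le1/\delta$ such that, for every $i\in[n]$,
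\[
\Pr_{z\sim\nu_T}\big[|\ip{v_i}{\Pi_Tz}|>b+2\mu\big]\le\delta .
\]
\end{lemma}
\begin{proof}
Start from $T=\emptyset$, and add any $i$ that violates the inequality. For
$y\in P_{T\cup\{i\}}\subseteq P_T$, convexity gives
$\|z-y\|^2\ge\dist(z,P_T)^2+\|\Pi_Tz-y\|^2$. On the event in the statement,
$\|\Pi_Tz-y\|\ge2$. Hence
\[
N_{T\cup\{i\}}\ge N_T\big(1+(e^2-1)\delta\big)\ge N_T(1+6\delta).
\]
After $\lfloor1/\delta\rfloor$ additions we would have $N_T\ge4$, contradicting
Lemma~\ref{lem:mass}. So the process stops earlier.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(II)]
Take $T$ from Lemma~\ref{lem:greedy} and let $M'(s)=\frac12\sum_is_iv_i+z$ with
$z\sim\nu_T$. Since $\nu_T\ge\varphi/N_T$, its total variation distance from
\eqref{eq:model} is at most $1-1/N_T=o(1)$ on every input. The gradient of
$-\ln\nu_T$ is $z-(z-\Pi_Tz)=\Pi_Tz$, which is $1$-Lipschitz. The privacy loss of
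$M'$ between $s$ and $s^i$ is therefore
\[
\ln\frac{\nu_T(z)}{\nu_T(z+s_iv_i)}\le|\ip{v_i}{\Pi_Tz}|+\frac{\mu^2}2 .
\]
With probability at least $1-\delta$ this is at most $b+2\mu+\mu^2/2\le\eps$.
Hence $M'$ is $(\eps,\delta)$-DP.
\end{proof}

\begin{remark}[Secret canaries]
The proof also works when the family $(v_i)$ is the whole ball of radius $\mu$.
The noise then does not depend on the auditor's choices. So the limit in
Corollary~\ref{cor:dim} cannot be beaten by hiding the canaries, by changing the
law of $S$, or by using a bounded number of runs.
\end{remark}

\subsection{Guessing Fails in Subpolynomial Dimension (III)}
Write $Z=Z'+Z''+Z'''$ with independent $N(0,I_d/3)$ summands. Let $U_t$ be the
set of indices that are unrevealed after step $t$. Let $\cG_t$ be generated by
$\cF_t$ and $Z'''$, and let $\cH_t$ be generated by $\cG_t$ and $Z''$. Put
\[
\theta_t=\E[Z''\mid\cG_t],\qquad D=d\ln(1+n).
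\]
Stopping times refer to $(\cF_t)$. We use the following observation twice.
\begin{quote}
($*$) The event $\{j\in U_t\}$, and on this event the history up to time $t$, are
determined by $O$, the coins and the signs $S_{-j}$ other than $S_j$.
\end{quote}
Condition on $S_{-j}$, $Z'$, $Z''$, the coins and $y=Z'''+S_jv_j/2$. These
determine $O$, and the conditional mean of $S_j$ is $\tanh(\frac32\ip{v_j}y)$. By
($*$), for any fixed $x\in(0,1]$,
\begin{equation}\label{eq:bias}
|\E[S_{i_t}\mid\cF_{t-1}]|\le2x+\Pr\big[|\ip{v_{i_t}}{Z'''}|\ge x\mid\cF_{t-1}\big].
\end{equation}
It suffices to show that the guesser cannot find a canary aligned with $Z'''$.
The first lemma reduces this to a bound on $\theta_t$, and the second gives such
a bound on the unrevealed canaries.

\begin{lemma}[Conditional tails]\label{lem:tail}
Let $\sigma\le\sigma'$ be stopping times and let $B\subseteq[n]$ be
$\cF_\sigma$-measurable. Then, with $\max\emptyset=0$,
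\[
\Pr\Big[\max_{j\in B}|\ip{v_j}{Z'''}|\ge x\ \Big|\ \cF_\sigma\Big]
\le\frac{12}x\Big(\E\Big[\max_{j\in B}|\ip{v_j}{\theta_{\sigma'}}|\ \Big|\ \cF_\sigma\Big]
+2|B|e^{-x^2/(2\mu^2)}\Big).
\]
\end{lemma}

\begin{lemma}[Unrevealed canaries hide the noise]\label{lem:flat}
For every stopping time $\sigma$ there are random variables $\xi_j\ge0$ with
\[
|\ip{v_j}{\theta_\sigma}|\le\xi_j+Ce^{-3/\mu^2}\quad(j\in U_\sigma),\qquad
\E\Big(\sum_{j\in U_\sigma}\xi_j^2\Big)^{1/2}\le C\sqrt{dD}.
\]
\end{lemma}

\paragraph{Heavy and light canaries.}
We track $U_t$ with a penalized form of $D$-optimal design \cite{KW}. Let
$\kappa=e^{-x^2/(8\mu^2)}=\delta^{x^2/(4\eps_0^2)}$. For $U\subseteq[n]$ define
\[
\Psi(U)=\max_{q\in[0,1]^U}\ \ln\det\Big(I+\sum_{j\in U}q_jv_jv_j^\top\Big)
-\kappa^2\sum_{j\in U}q_j .
\]
Fix a maximizer $q^U$ and let $A_U$ be the corresponding matrix. Call $j\in U$
\emph{heavy for $U$} if $v_j^\top A_U^{-1}v_j>\kappa^2$, and \emph{light for $U$}
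otherwise.

\begin{lemma}[Design]\label{lem:design}
\leavevmode
\begin{enumerate}
\item[(a)] Both $\sum_jq_j^U$ and the number of heavy indices are at most
$d/\kappa^2$.
\item[(b)] $\Psi$ is monotone, $0\le\Psi\le D$, and removing one index lowers
$\Psi$ by at most $1$.
\item[(c)] If $U'\subseteq U$ and $\Psi(U)-\Psi(U')\le2$, then
$A_{U'}\succeq e^{-3}A_U$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(III)]
Let $\sigma_0=0$. Let $\sigma_{l+1}$ be the first $t>\sigma_l$ with
$\Psi(U_t)\le\Psi(U_{\sigma_l})-1$, or $n$ if there is none. By
Lemma~\ref{lem:design}(b), $\sigma_J=n$ for $J=\lceil D\rceil+1$, and $\Psi$ drops
by at most $2$ between consecutive stopping times. Put
\[
V_l=\big(\theta_{\sigma_l}^\top A_{U_{\sigma_l}}\theta_{\sigma_l}\big)^{1/2},
\qquad V=\sum_{l=1}^JV_l .
\]
By Lemmas~\ref{lem:flat} and~\ref{lem:design}(a), and since
$\E\|\theta_{\sigma_l}\|\le\sqrt d$,
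\[
\E V_l\le\sqrt d+C\sqrt{dD}+Ce^{-3/\mu^2}\sqrt d/\kappa .
\]
As $\kappa\ge e^{-3/\mu^2}$, we get $\E V\le\delta^{-o(1)}$. By
Lemma~\ref{lem:design}(c) and Cauchy--Schwarz,
\begin{equation}\label{eq:light}
j\text{ light for }U_{\sigma_l}\quad\Longrightarrow\quad
|\ip{v_j}{\theta_{\sigma_{l+1}}}|\le e^{3/2}\kappa V_{l+1}\le5\kappa V .
\end{equation}

Let $B_0$ be the set of heavy indices for $[n]$. For $l<J$, let $B_{l+1}$ be the
set of indices that are heavy for $U_{\sigma_{l+1}}$ and light for
$U_{\sigma_l}$. Let $\mathcal E$ be the event that $|\ip{v_j}{Z'''}|\ge x$ for some
$j\in\bigcup_lB_l$. The set $B_0$ is deterministic, so a Gaussian union bound
applies to it. For $B_{l+1}$ we apply Lemma~\ref{lem:tail} with
$\sigma=\sigma'=\sigma_{l+1}$, together with \eqref{eq:light}. Since
$|B_l|\le d/\kappa^2$ and $e^{-x^2/(2\mu^2)}=\kappa^4$,
\[
\Pr[\mathcal E]\le C(J+1)(\kappa\,\E V+d\kappa^2)\le\kappa\,\delta^{-o(1)}\to0 .
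\]

Now consider step $t$, and let $l$ satisfy $\sigma_l\le t-1<\sigma_{l+1}$. If
$i_t$ is heavy for $U_{\sigma_l}$, it lies in $B_0\cup\dots\cup B_l$. If it is
light, apply Lemma~\ref{lem:tail} with $\sigma=t-1$, $\sigma'=\sigma_{l+1}$ and
$B=\{i_t\}$, again with \eqref{eq:light}. In both cases \eqref{eq:bias} gives
\[
|\E[S_{i_t}\mid\cF_{t-1}]|\le
2x+\E\big[\one_{\mathcal E}+C\kappa V+C\kappa^4\mid\cF_{t-1}\big].
\]
The last term is a nonnegative martingale in $t$ with mean $o(1)$. By Doob's
maximal inequality, the advantage is at most $3x$ with probability $1-o(1)$.
Since $x$ was arbitrary, (III) follows.
\end{proof}

\paragraph{Putting it all together.}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only (I) remains. Take $T$ attaining $\omega_\delta$. By \eqref{eq:conc},
$L\to\omega$ in probability. Apply Theorem~\ref{thm:audit} with $(\eps+\omega)/2$
in place of $\omega$.
\end{proof}

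\begin{proof}[Proof of Corollary~\ref{cor:dim}]
Let $0<c<\infty$ and write $Z=\|Z\|\Theta$. Then
$\mu\|Z\|\to\eps_0\sqrt{c/2}$ in probability. For a unit vector $e$, the density
of $\ip e\Theta$ is proportional to $(1-y^2)^{(d-3)/2}$. So for fixed
$y\in(0,1)$,
\[
\Pr[|\ip e\Theta|\ge y]=(1-y^2)^{d/2+o(d)}=\delta^{-\frac c2\ln(1-y^2)+o(1)} .
\]
The limiting exponent of $\delta$ equals $1$ at $y_*=\sqrt{1-e^{-2/c}}$. If
$y>y_*$, a union bound gives $L\le y\mu\|Z\|$ with probability $1-o(1)$, for any
$1/\delta$ canaries. If $y<y_*$ and the canaries are random, their inner products
with $\Theta$ are independent given $Z$, so $L\ge y\mu\|Z\|$ with probability
$1-o(1)$. By \eqref{eq:conc}, $L-\omega(T)\to0$ in probability, which proves the
claim. The cases $c=0$ and $c=\infty$ follow because the supremum is
nondecreasing in $d$ and at most $\eps_0+o(1)$.
\end{proof}

\section{Conclusion}
One run of the Gaussian mechanism certifies the Gaussian width of the best
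$1/\delta$ canaries, and nothing more. Interference forces guessing into
polynomial dimension, whereas logarithmic dimension suffices for an audit that
uses the known signs. Some questions remain.
\begin{itemize}
\item Is the realized loss in Theorem~\ref{thm:audit} optimal for every adaptive
Gaussian mechanism with at most $1/\delta$ canaries?
\item What replaces the width under minibatch subsampling, when the auditor
cannot compute the residual?
\item Can the constants be reduced enough to improve on guessing at practical
values of $\delta$?
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Abadi} M.~Abadi et al. Deep learning with differential privacy.
\emph{CCS}, 2016.
\bibitem{Agrawal} A.~Agrawal, Y.~Wei, J.~Singh, M.~Magdon-Ismail, V.~Zikas. Let's
ask Gauss: improved one-run privacy auditing. arXiv:2606.12733.
\bibitem{Andrew} G.~Andrew et al. One-shot empirical privacy estimation for
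federated learning. \emph{ICLR}, 2024.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration
Inequalities}. Oxford, 2013.
\bibitem{Cha} S.~Chatterjee. Estimation in spin glasses: a first step.
\emph{Ann. Statist.} 35, 2007.
\bibitem{Dagreou} M.~Dagr\'eou, V.~Dorseuil, M.~Yaghini, N.~Papernot, A.~Bellet.
Detectability without interference: efficient canary design for privacy auditing
in one run. arXiv:2605.27292.
\bibitem{DDP} C.~Daskalakis, N.~Dikkala, I.~Panageas. Logistic regression with
peer-group effects via inference in higher-order Ising models. arXiv:2003.08259.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to
sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{HT} M.~Hardt, K.~Talwar. On the geometry of differential privacy.
\emph{STOC}, 2010.
\bibitem{Huber} P.~Huber. Robust estimation of a location parameter.
\emph{Ann. Math. Statist.} 35, 1964.
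\bibitem{JUO} M.~Jagielski, J.~Ullman, A.~Oprea. Auditing differentially private
machine learning: how private is private SGD? \emph{NeurIPS}, 2020.
\bibitem{KV} A.~Kalai, S.~Vempala. Efficient algorithms for online decision
problems. \emph{JCSS} 71, 2005.
\bibitem{KN} A.~Kattis, A.~Nikolov. Lower bounds for differential privacy from
Gaussian width. \emph{SoCG}, 2017.
\bibitem{KSL} A.~Keinan, M.~Shenfeld, K.~Ligett. How well can differential
privacy be audited in one run? arXiv:2503.07199.
\bibitem{KW} J.~Kiefer, J.~Wolfowitz. The equivalence of two extremum problems.
\emph{Canad. J. Math.} 12, 1960.
\bibitem{KM} A.~Koskela, J.~Mohammadi. Auditing differential privacy guarantees
using density estimation. arXiv:2406.04827.
\bibitem{MMC} S.~Mahloujifar, L.~Melis, K.~Chaudhuri. Auditing $f$-differential
privacy in one run. arXiv:2410.22235.
\bibitem{MR} D.~Micciancio, O.~Regev. Worst-case to average-case reductions based
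on Gaussian measures. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{Nasr} M.~Nasr et al. Tight auditing of differentially private machine
learning. \emph{USENIX Security}, 2023.
\bibitem{Pillutla} K.~Pillutla, G.~Andrew, P.~Kairouz, H.~B.~McMahan, A.~Oprea,
S.~Oh. Unleashing the power of randomization in auditing differentially private
ML. arXiv:2305.18447.
\bibitem{SNJ} T.~Steinke, M.~Nasr, M.~Jagielski. Privacy auditing with one (1)
training run. \emph{NeurIPS}, 2023.
\bibitem{Vitale} R.~Vitale. The Wills functional and Gaussian processes.
\emph{Ann. Probab.} 24, 1996.
\bibitem{XWW} Z.~Xiang, T.~Wang, D.~Wang. Privacy audit as bits transmission:
(im)possibilities for audit by one run. arXiv:2501.17750.
\bibitem{Xiang2} Z.~Xiang et al. Tight privacy audit in one run.
arXiv:2509.08704.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
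Exactly $k$ of the $g_i(Y)$ are nonzero. The integrands in \eqref{eq:RW} are
therefore at most $1$ and $e^{\Gamma/\tau}$ respectively. By \eqref{eq:Gamma},
this gives the upper bounds on $R$ and $W$, and also $\E(\hat F-F)^2\le C/k$.
With probability at least $1/2$ we have $\Gamma\le2\eps_0$, and then the two
integrands sum to at least $e^{-2\eps_0/\tau-1}$. Hence $R+W\ge1/C$.

For stability, fix $o$ and regard $R,W$ as functions of separate arguments $s$
and $z$. If $\varphi_\tau$ is the density of $\tau G$, then
\[
W(s,z)=\frac1k\sum_{i\in T}\int\one\{g_i(y)=-s_i\}\,\varphi_\tau(y-z-s_iv_i)\,dy .
\]
Flipping $s_j$ with $z$ fixed changes at most one term, and each term lies in
$[0,1/k]$. Differentiating in $z$ along a unit vector $e$ multiplies the $i$th
integrand by $\ip e{y-z-s_iv_i}/\tau^2$. Substituting $y=z+\tau G$,
\[
|\partial_eW|\le\E_G\Big[e^{\Gamma/\tau}\Big(\frac{|\ip eG|}\tau+\frac\mu{\tau^2}\Big)\Big]\le C
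\]
by Cauchy--Schwarz and \eqref{eq:Gamma}. Passing from $s$ to $s^j$ moves $z$ by at
most $\mu$, so $W$ changes by at most $1/k+C\mu$. The same argument applies to
$R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Generate each $Z_r$ as the increment of a Brownian motion over $[r-1,r]$. Then
$\ip{v_i(O)}Z$ is the final value of a continuous martingale that starts at $0$
and has quadratic variation at most $\mu^2$. Say that $i\in T$ \emph{arrives} when
its martingale first reaches absolute value $\omega-\gamma/2$, and order
simultaneous arrivals by index. After the $j$th arrival, the arriving martingale
moves by at least $\gamma/2$ with probability at most
$2e^{-\gamma^2/(8\mu^2)}$. Outside these events for $j\le k$, each of the first
$k$ arrivals ends with absolute value in $(\omega-\gamma,\omega)$. If
$L\ge\omega$, the index attaining $L$ arrives and is not one of them. So there
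are $k$ earlier arrivals, and $L_k>\omega-\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $u$ range over the list of $2|B|$ vectors $\pm v_j$, $j\in B$. Put
$\lambda=x/\mu^2\ge1$ and
\[
p_u(z)=\frac{e^{\lambda\ip uz}}{e^{\lambda x}+\sum_{u'}e^{\lambda\ip{u'}z}},\qquad
p=\sum_up_u,\qquad\phi=\sum_up_u\,u .
\]
Then $\operatorname{div}\phi=\lambda(\sum_up_u\|u\|^2-\|\phi\|^2)\le xp$. The
vector $Z'''-Z''\sim N(0,\frac23I_d)$ is independent of $\cF_\sigma$ and
$Z''+Z'''$ jointly. Gaussian integration by parts in this vector gives
\[
\E[\ip{Z'''-Z''}{\phi(Z''')}\mid\cF_\sigma]
=\tfrac13\E[\operatorname{div}\phi(Z''')\mid\cF_\sigma].
\]
Since $\phi(Z''')$ is $\cG_{\sigma'}$-measurable, we may replace $Z''$ by
$\theta_{\sigma'}$ on the left. Therefore
\[
\E\Big[\sum_up_u(Z''')\big(\ip u{Z'''}-\tfrac x3\big)\ \Big|\ \cF_\sigma\Big]
\le\E\Big[\max_{j\in B}|\ip{v_j}{\theta_{\sigma'}}|\ \Big|\ \cF_\sigma\Big].
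\]
Write $y=\ip u{Z'''}$. As $p_u\le e^{\lambda(y-x)}$, we have
$p_u\cdot(x/2-y)\le e^{-\lambda x/2}/\lambda$. So each summand is at least
$xp_u/6-e^{-x^2/(2\mu^2)}$. Finally, $p(Z''')\ge1/2$ on the event in the
statement, and the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
\emph{Step 1: a scalar identity.} Let $0<a\le1$, let $\zeta\sim N(0,1)$, and let
$\eta$ be an independent uniform sign. We construct a function $K_a$ with
$|K_a(y)|\le C(1+|y|)$ and
\begin{equation}\label{eq:scalar}
\big|\E[a\zeta-\eta K_a(\zeta)\mid\zeta+\eta a/2]\big|\le Ce^{-\pi^2/a^2},
\end{equation}
where $C$ is absolute. The error comes from Poisson summation, as in the
smoothing of lattices \cite{MR}. Let
$f(y)=a[y\varphi(y)+(y+a)\varphi(y+a)]$ and $K_a=h/\varphi$, where
\[
h(y)=\sum_{l\ge0}f(y+la)\quad(y\ge0),\qquad
h(y)=-\sum_{l\ge1}f(y-la)\quad(y<0).
\]
Since $\varphi(|y|+la)\le\varphi(y)e^{-l^2a^2/2}$, we have
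$|K_a(y)|\le2a\sum_{l\ge0}(|y|+la)e^{-l^2a^2/2}\le C(1+|y|)$. Given
$\zeta+\eta a/2=y+a/2$, the conditional expectation in \eqref{eq:scalar} equals
\[
\frac{f(y)-h(y)+h(y+a)}{\varphi(y)+\varphi(y+a)} .
\]
The numerator vanishes unless $-a\le y<0$. In that range the denominator is at
least $\varphi(1)$, and the numerator is
\[
\sum_{l\in\mathbb Z}f(y+la)=-2a\sum_{l\in\mathbb Z}\varphi'(y+la)
=-2\frac{d}{dy}\sum_{l\in\mathbb Z}e^{-2\pi^2l^2/a^2}\cos\frac{2\pi ly}a .
\]
This is $O(e^{-\pi^2/a^2})$, which proves \eqref{eq:scalar}.

\emph{Step 2: from the noise to the signs.} For $v_j\ne0$ take $a=\sqrt3\|v_j\|$,
$\zeta=\sqrt3\ip{v_j}{Z''}/\|v_j\|$ and $\eta=S_j$. Then
$a\zeta=3\ip{v_j}{Z''}$. Inequality \eqref{eq:scalar} remains true if we condition
on $S_{-j}$, $Z'$, $Z'''$, the coins and $Z''+S_jv_j/2$, because the extra
information is independent of $(\zeta,\eta)$. These variables determine $O$ and
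$Z'''$. So by ($*$), on $\{j\in U_\sigma\}$,
\[
\big|3\ip{v_j}{\theta_\sigma}-\E[S_jK_a(\zeta)\mid\cG_\sigma]\big|\le Ce^{-3/\mu^2}.
\]
As $\zeta$ is $\cH_\sigma$-measurable, we may replace $S_j$ by
$\beta_j=\E[S_j\mid\cH_\sigma]$. The first claim of the lemma follows with
$\xi_j=C\,\E[(1+\|Z''\|)|\beta_j|\mid\cG_\sigma]$. By Jensen and Cauchy--Schwarz,
\[
\E\Big(\sum_{j\in U_\sigma}\xi_j^2\Big)^{1/2}
\le C\sqrt d\,\Big(\E\sum_{j\in U_\sigma}\beta_j^2\Big)^{1/2}.
\]

\emph{Step 3: entropy.} A sign with mean $\beta$ has entropy at most
$\ln2-\beta^2/2$. Describe $S$ by the $\sigma$ revealed signs followed by the
unrevealed ones. The chain rule gives
\[
H(S\mid\cH_0)\le\E[\sigma]\ln2+\E\sum_{j\in U_\sigma}\big(\ln2-\beta_j^2/2\big)
=n\ln2-\tfrac12\E\sum_{j\in U_\sigma}\beta_j^2 .
\]
Hence $\E\sum_{j\in U_\sigma}\beta_j^2\le2I(S;\cH_0)
=2I(S;\frac12\sum_iS_iv_i+Z')$. The capacity bound for the Gaussian channel shows
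that this is at most $d\ln(1+\frac{3n\mu^2}{4d})\le D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Write $q=q^U$ and $A=A_U$. The derivative of the objective in $q_j$ is
$v_j^\top A^{-1}v_j-\kappa^2$.

(a) At the maximum, heavy indices have $q_j=1$, and $q_j>0$ implies
$v_j^\top A^{-1}v_j\ge\kappa^2$. Therefore
$\kappa^2\sum_jq_j\le\operatorname{tr}(A^{-1}(A-I))\le d$.

(b) Monotonicity and $0\le\Psi\le D$ are immediate. Setting one $q_j$ to zero
lowers the log-determinant by at most $\ln(1+\mu^2)\le1$ and does not increase
the penalty.

(c) Extend $q'=q^{U'}$ by zeros, and let $A'=A_{U'}$. Since $q'$ is feasible for
$U$, first-order optimality of $q$ gives
$\operatorname{tr}(A^{-1}(A'-A))\le\kappa^2\sum_j(q'_j-q_j)$. If
$\lambda_1,\dots,\lambda_d>0$ are the eigenvalues of $A^{-1}A'$, then
\[
2\ge\Psi(U)-\Psi(U')=-\ln\det(A^{-1}A')+\kappa^2\sum_j(q_j'-q_j)
\ge\sum_{l=1}^d(\lambda_l-1-\ln\lambda_l).
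\]
Every summand is nonnegative, so every $\lambda_l\ge e^{-3}$.
\end{proof}

\section{The Audit}\label{app:alg}
The input is the pair $(S,O)$, the claim $(\eps,\delta)$, the parameter $\tau$
and the set $T$. When $n\le1/\delta$, take $T=[n]$.
\begin{enumerate}
\item Compute $v_i=v_i(O)$ and $z=z(S,O)$. Set $k=\lceil1/\mu\rceil$ and
$\hat F=0$.
\item Repeat $k$ times:
\begin{enumerate}
\item Draw $G\sim N(0,I_d)$ and select the $k$ indices $i\in T$ with the largest
$|\ip{v_i}{z+\tau G}|$.
\item For each selected $i$, if $\operatorname{sign}\ip{v_i}{z+\tau G}=S_i$, add
$k^{-2}$ to $\hat F$. Otherwise subtract
$k^{-2}\exp\big(\eps+S_i\ip{v_i}G/\tau-\|v_i\|^2/(2\tau^2)\big)$.
\end{enumerate}
\item Reject if $\hat F>\mu^{1/3}$.
\end{enumerate}
Given $T$, $u(O)$ and the vectors $v_i$, this takes
$O(nd\sqrt{\ln(1/\delta)})$ arithmetic operations and makes no further call to
the mechanism.

\end{document}
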